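# Real Equiangular Tight Frames with Restricted Isometry at Nearly Linear Sparsity

Claude

*Autonomous unpublished manuscript*

***Abstract*—An equiangular tight frame (ETF) has the least coherence possible for its size, but coherence keeps the restricted isometry constants (RICs) of an $n\times N$ matrix small only up to sparsity of order $\sqrt n$. We show that whenever $N\ge16$ is a power of four, there is a real ETF with $n=(N-\sqrt N)/2$ rows whose $k$th RIC equals $\min\{k/\sqrt N,(k/N)^{1/4}\}$ up to a factor $\exp(O(\sqrt{\log N}))$, for all $2\le k\le N$. These frames attain the Welch bound exactly and recover all $n^{1-o(1)}$-sparse vectors by $\ell_1$-minimization. The construction is randomized, and its RICs decay differently from those of a Gaussian matrix. For higher redundancy we obtain nearly linear sparsity with mutually unbiased bases in place of ETFs.**

***Index Terms*—Coherence, compressed sensing, equiangular tight frames, Hadamard matrices, restricted isometry constants**

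## I. Introduction

Compressed sensing asks for $n\times N$ matrices, $n<N$, whose measurements determine sparse vectors and allow them to be computed efficiently. The standard guarantees are phrased in terms of constants due to Candès and Tao [1].

**Definition 1.** Let $\chi^N(k)$ be the set of vectors in $\mathbb R^N$ with at most $k$ nonzero entries. The *$k$th restricted isometry constant* of $A$ is
$$\delta_k^A=\max\left\{\left|\|Ax\|_2^2-1\right| : x\in\chi^N(k),\ \|x\|_2=1\right\}.$$

We call $x$ a *point of $\ell_1/\ell_0$-equivalence* if it is the unique minimizer of both $\|z\|_1$ and $\|z\|_0$ subject to $Az=Ax$.

**Theorem 1.** (Candès [2]) *If $\delta_{2k}^A<\sqrt2-1$, then each $x\in\chi^N(k)$ is a point of $\ell_1/\ell_0$-equivalence.*

Suppose that $A$ has unit columns. Its *coherence* $\mu^A$ is the largest modulus of an inner product of two distinct columns. It equals $\delta_2^A$, and Gershgorin's theorem gives
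$$\delta_k^A\le(k-1)\mu^A. \tag{1}$$

**Theorem 2.** (Welch [3]; see also [4]) *If $A$ has unit columns, then*
$$\mu^A\ge\sqrt{\frac{N-n}{n(N-1)}}. \tag{2}$$
*Equality holds exactly when $AA^T$ is a multiple of the identity and all inner products of distinct columns have the same modulus.*

A matrix attaining (2) is an *equiangular tight frame*. When $N\ge2n$, even an ETF obtains $\delta_k^A<1$ from (1) only for $k=O(\sqrt n)$. This is the *square-root bottleneck*. A Gaussian matrix typically has $\delta_k^A=O(\sqrt{k\log(eN/k)/n})$ as long as this quantity is below one [5], but its coherence misses (2) by a factor of order $\sqrt{\log N}$.

Blanchard, Cartis and Tanner [6] showed that the RICs of a matrix need not decay, as $k$ decreases, in the way that those of a random matrix do. They also showed that $\delta_k^A<1$ is compatible with coherence close to one, and suggested that other rates of decay might help in the search for good matrices. Their examples decay as little as possible. We consider the opposite extreme: can the RICs be small at nearly linear sparsity and also decay all the way to the Welch bound?

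Equiangularity alone does not ensure this, since Steiner ETFs contain $O(\sqrt n)$ linearly dependent columns [7]. Bandeira, Fickus, Mixon and Wong [8] proposed ETFs as candidates for passing the bottleneck, and conjectured that the Paley ETF, which has $N=2n$, behaves like a random matrix. The results in that direction [9], [10] assume unproved estimates for character sums. The explicit matrices that pass the bottleneck, those of Bourgain et al. [11] and of Kümmerle and Mixon [12], are not ETFs. The latter reach $k=n^{2/3-o(1)}$ with coherence of order $n^{-1/3}$, and their authors point to an apparent trade-off between making $\delta_2^A$ small and making $k$ large. We know of no published unconditional result placing any ETF beyond the bottleneck.

We show that real ETFs can reach $k=n^{1-o(1)}$. A real ETF is a discrete object, encoded by a strongly regular graph [8], so randomness has to be introduced without disturbing its defining equations. We do this with orthonormal bases of $\mathbb R^q$ that are *mutually unbiased*, meaning that vectors from different bases have inner product $\pm q^{-1/2}$. Kerdock codes supply such bases.

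**Theorem 3.** (Calderbank, Cameron, Kantor, Seidel [13]) *If $q\ge4$ is a power of four, then $\mathbb R^q$ contains $q/2+1$ mutually unbiased bases.*

Section II states the results and compares them with the Gaussian case. Section III contains the construction and the proofs.

## II. Main Results

The letter $C$ denotes an absolute constant, which may change between occurrences. We write
$$\Lambda=\exp\big(C\sqrt{\log N}\big)=N^{o(1)}$$
with the same convention. The main theorem determines every RIC of the frames that we construct, up to this factor.

**Theorem 4.** *Let $N\ge16$ be a power of four and $n=(N-\sqrt N)/2$. There is a real $n\times N$ ETF $A$ such that, for all $2\le k\le N$,*
$$\Lambda^{-1}\phi(k)\le\delta_k^A\le\Lambda\,\phi(k),\qquad \phi(k)=\min\left\{\frac{k}{\sqrt N},\ \Big(\frac kN\Big)^{1/4}\right\}. \tag{3}$$

The frame is drawn at random. Every outcome is an ETF, and (3) holds with probability at least $1-\exp(-\sqrt{\log N})$. Combining (3) with Theorem 1 gives the following.

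**Corollary 5.** *For the frames of Theorem 4, each $x\in\chi^N(k)$ is a point of $\ell_1/\ell_0$-equivalence whenever $k\le n/\Lambda$.*

No underdetermined matrix distinguishes all $k$-sparse vectors when $2k>n$. The exponent of $n$ in Corollary 5 is therefore optimal, and minimal coherence does not force any polynomial loss in sparsity.

The law (3) is not the Gaussian one. At $k=2$ these frames beat a Gaussian matrix by a factor of order $\sqrt{\log N}$. At $k=N^{1/3}$ their RIC is $N^{-1/6+o(1)}$, while the Gaussian RIC is $N^{-1/3+o(1)}$. Both families reach a constant only at $k=N^{1-o(1)}$. This is an instance of the possibility raised in [6].

Among ETFs of one size, which all have the same coherence, the largest usable sparsity can have any exponent between $1/2$ and $1$.

**Theorem 6.** *Let $N$ and $n$ be as in Theorem 4 and let $\theta\in[1/2,1]$. There is a real $n\times N$ ETF $A$ with*
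$$\delta_k^A\le\Lambda\,(k/N^\theta)^{1/4}\quad\text{for all }1\le k\le N^\theta$$
*that has a linearly dependent set of at most $N^\theta$ columns.*

The frames come from Hadamard matrices. Every submatrix of a Hadamard matrix of order $N$ has spectral norm at most $\sqrt N$. The Walsh matrix of order $N=4^m$ attains this bound on a $\sqrt N\times\sqrt N$ block of ones. Ours stay well below it on all blocks of nearly linear size.

**Theorem 7.** *Let $N\ge16$ be a power of four. There is a symmetric Hadamard matrix of order $N$ with unit diagonal in which, for every $k$, each $k\times k$ submatrix has spectral norm at most $\Lambda(kN)^{1/4}$.*

The frames above have $N/n\to2$. The method gives much larger redundancy if the coherence may exceed (2) slightly.

**Theorem 8.** *Let $n\ge4$ be a power of four and let $R$ be an integer with $2\le R\le\sqrt n$. There are $R$ mutually unbiased bases of $\mathbb R^n$ whose concatenation $A$ satisfies*
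$$\delta_k^A\le\exp\big(C\sqrt{\log n\,\log R}\big)\,(k/n)^{1/4}\quad\text{for all }1\le k\le n.$$

Here $\mu^A=n^{-1/2}$, which is within a factor $\sqrt{R/(R-1)}$ of (2). Fix $\epsilon\in(0,1)$ and take $R=\lfloor n^{c\epsilon^2}\rfloor$ for a small absolute constant $c>0$. Then $n/N\to0$ polynomially, $\mu^A$ is asymptotic to the Welch bound, and $\delta_k^A\to0$ for $k\le n^{1-\epsilon}$.

## III. Proofs of Main Results

We call an orthogonal $M\times M$ matrix *flat* if its entries are $\pm M^{-1/2}$. We call it *graphical* if it is also symmetric with positive diagonal. We write $\|B\|$ for the spectral norm and $B_{S,T}$ for a submatrix.

We build a large graphical matrix from a small one by about $\sqrt{\log N}$ Kronecker products. After each product, every new block of coordinates is rotated into a randomly chosen basis. Such products of Hadamard matrices were introduced by McNulty and Weigert [14], and the device that keeps them graphical goes back to Goethals and Seidel [15]. Unbiased bases were used to spread out vectors by Indyk [16] and by Fawzi, Hayden and Sen [17], and induction over random lifts appears in Bilu and Linial [18]. The main point here is a matrix norm that controls the RICs and grows by only a constant factor, plus a small error, in each step.

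For $x,y\in\mathbb R^M$ we use the normalized quantities
$$|x|_p=\Big(\frac1M\sum_i|x_i|^p\Big)^{1/p},\qquad (x,y)=\frac1M\sum_ix_iy_i.$$
Fix $t\in(0,1]$. In every dimension define
$$\|x\|_*=\big(|x|_2^2+t^{-2}|x|_{4/3}^2\big)^{1/2},\qquad \|z\|_\circ=\sup_{\|x\|_*\le1}(x,z),\qquad \gamma_t(B)=\sup_{\|y\|_*\le1}\|By\|_\circ.$$
The matrix norm $\gamma_t$ is invariant under transposition and does not increase when rows or columns are set to zero. If $x\in\chi^M(k)$ with $k\le t^4M$, then $|x|_{4/3}\le t|x|_2$ by Hölder's inequality. Hence, for an $M\times M$ matrix $B$,
$$\|B_{S,T}\|\le2\gamma_t(B)\qquad\text{if }|S|,|T|\le t^4M. \tag{4}$$
A flat matrix $H$ satisfies $|Hy|_2=|y|_2$ and $|Hy|_\infty\le M^{1/2}|y|_1$. Riesz–Thorin interpolation gives $|Hy|_4\le M^{1/4}|y|_{4/3}$, so
$$\gamma_t(H)\le M^{1/4}t^2. \tag{5}$$

We first compare $\|\cdot\|_\circ$ with an average over coordinates. Let $\psi(s)=\min\{s^2,t^4s^4\}$ for $s\ge0$, and let $\Psi(z)$ be the average of $\psi(|z_i|)$.

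**Lemma 9.** *For every $z$ we have $\|z\|_\circ\le1+\Psi(z)$. If $\|z\|_\circ\le1$, then $\Psi(z)\le3$.*

*Proof.* Write $\Psi=\Psi(z)$ and $z=z'+z''$, where $z'$ consists of the entries of modulus greater than $t^{-2}$. Then $|z'|_2\le\Psi^{1/2}$ and $t|z''|_4\le\Psi^{1/4}$. Hölder's inequality and Cauchy–Schwarz give $\|z\|_\circ\le(\Psi+\Psi^{1/2})^{1/2}\le1+\Psi$.

For the second claim put $x_i=\psi(|z_i|)/z_i$, with $x_i=0$ if $z_i=0$. Since $|x_i|=\min\{|z_i|,t^4|z_i|^3\}$, we have $x_i^2\le\psi(|z_i|)$ and $|x_i|^{4/3}\le t^{4/3}\psi(|z_i|)$. Thus $\Psi=(x,z)\le\|x\|_*\le(\Psi+\Psi^{3/2})^{1/2}$, which forces $\Psi\le3$. $\square$

Now let $N=MP$ and divide $z\in\mathbb R^N$ into blocks $z_1,\dots,z_M\in\mathbb R^P$. Let $[z]\in\mathbb R^M$ have entries $[z]_\nu=|z_\nu|_2$. Applying Hölder's inequality within the blocks gives
$$\|x\|_*\le\|[x]\|_*,\qquad \|[z]\|_\circ=\sup\{(x,z):\|[x]\|_*\le1\}. \tag{6}$$

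A finite family $\mathcal W$ of orthogonal $P\times P$ matrices is *$\kappa$-spreading*, where $\kappa\ge1$, if a uniformly random $W\in\mathcal W$ satisfies
$$\mathbb E|W^Tv|_4^4\le\kappa|v|_2^4\qquad\text{for all }v\in\mathbb R^P.$$
A *random $\mathcal W$-matrix* is $D=\operatorname{diag}(W_1,\dots,W_M)$ with independent, uniformly distributed $W_\nu\in\mathcal W$. Put
$$\eta=tP^2\log^2(4N).$$

The next lemma says that a vector spread over the blocks becomes spread over the coordinates after a random rotation, uniformly over a large set of vectors. The proof uses Maurey's empirical method, as in Rudelson and Vershynin [19], with a separate net at each scale, in the spirit of Haviv and Regev [20].

**Lemma 10.** *Let $B$ be an $N\times N$ matrix with entries of modulus at most $M^{-1/2}$. Let $\mathcal Y$ be a set of vectors with $\|y\|_*\le1$, and let $\beta=\sup_{y\in\mathcal Y}\|[By]\|_\circ$. If $\mathcal W$ is $\kappa$-spreading and $D$ is a random $\mathcal W$-matrix, then*
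$$\mathbb E\sup_{y\in\mathcal Y}\|D^TBy\|_\circ\le C\kappa(\beta+\eta).$$

*Proof.* Let $\mathcal Z=\{By/(\beta+\eta):y\in\mathcal Y\}$. By Lemma 9, each $z\in\mathcal Z$ has $\Psi([z])\le3$, and it suffices to prove $\mathbb E\sup_{z\in\mathcal Z}\Psi(D^Tz)\le C\kappa$.

Let $b_1,\dots,b_N$ be the columns of $\sqrt M B$. Their entries lie in $[-1,1]$. Each $y\in\mathcal Y$ has $\|y\|_1\le N|y|_{4/3}\le tN$, so $\mathcal Z$ lies in the convex hull of the $2N$ points $\pm rb_i$, where
$$r=\frac{tN}{\eta\sqrt M}=\frac{\sqrt M}{P\log^2(4N)}.$$
In particular $[z]_\nu\le r$ for all $z\in\mathcal Z$. Below, $\lambda$ ranges over the powers of two in $[1,r]$. There are at most $\log(4N)$ of them.

Let $\mathcal N_\lambda$ consist of all averages of $K_\lambda=\lceil32Pr^2\lambda^{-2}\log(4N)\rceil$ of the points $\pm rb_i$, with repetition allowed. Given $z\in\mathcal Z$, sample $K_\lambda$ of these points independently from a distribution with mean $z$. By Hoeffding's inequality, a given coordinate of their average differs from that of $z$ by more than $\lambda/(4\sqrt P)$ with probability at most $1/(2N)$. Hence some $u\in\mathcal N_\lambda$ satisfies
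$$\|z-u\|_\infty\le\frac{\lambda}{4\sqrt P}. \tag{8}$$
Since $\lambda\le r$ and $|\mathcal N_\lambda|\le(2N)^{K_\lambda}$,
$$\sum_\lambda\lambda^2\log|\mathcal N_\lambda|\le33Pr^2\log^3(4N)\le33M. \tag{9}$$

Write $g(v,W)=\Psi(W^Tv)$ for $v\in\mathbb R^P$. The function $\psi$ is increasing with $\psi(2s)\le16\psi(s)$, and $\mathcal W$ is $\kappa$-spreading. Therefore
$$g(v,W)\le|v|_2^2,\qquad \mathbb Eg(v,W)\le\kappa\psi(|v|_2),\qquad g(v+v',W)\le16g(v,W)+16g(v',W).$$
For $u\in\mathcal N_\lambda$ define
$$J_\lambda(u)=\{\nu:3\lambda/4<[u]_\nu\le9\lambda/4\},\qquad X_\lambda(u)=\sum_{\nu\in J_\lambda(u)}g(u_\nu,W_\nu).$$
The summands are independent and lie in $[0,6\lambda^2]$. Since $e^s\le1+2s$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac{X_\lambda(u)-2\mathbb EX_\lambda(u)}{6\lambda^2}\Big)\le1.$$
Put $\Delta_\lambda=\max_{u\in\mathcal N_\lambda}\big(X_\lambda(u)-2\mathbb EX_\lambda(u)\big)$. Jensen's inequality gives
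$$\mathbb E\Delta_\lambda\le6\lambda^2\log|\mathcal N_\lambda|. \tag{10}$$

Now fix $z\in\mathcal Z$ and $\lambda$, and choose $u$ as in (8). Then $|[z]_\nu-[u]_\nu|\le\lambda/4$, and every entry of $W_\nu^T(z_\nu-u_\nu)$ has modulus at most $\lambda/4$. Consequently
$$I_\lambda:=\{\nu:\lambda<[z]_\nu\le2\lambda\}\ \subseteq\ J_\lambda(u)\ \subseteq\ I'_\lambda:=\{\nu:\lambda/2<[z]_\nu\le5\lambda/2\}.$$
On $I'_\lambda$ we have $[u]_\nu\le2[z]_\nu$, so $\mathbb EX_\lambda(u)\le16\kappa\sum_{\nu\in I'_\lambda}\psi([z]_\nu)$. It follows that
$$\sum_{\nu\in I_\lambda}g(z_\nu,W_\nu)\le16X_\lambda(u)+16\sum_{\nu\in I_\lambda}\psi([z]_\nu)\le16\Delta_\lambda+528\kappa\sum_{\nu\in I'_\lambda}\psi([z]_\nu).$$
A block with $[z]_\nu\le1$ has $g(z_\nu,W_\nu)\le1$. Every other block lies in exactly one $I_\lambda$, and no block lies in more than three sets $I'_\lambda$. Summing over $\lambda$ and using $\Psi([z])\le3$ gives
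$$\Psi(D^Tz)\le1+C\kappa+\frac{16}{M}\sum_\lambda\Delta_\lambda.$$
The right side does not depend on $z$. By (9) and (10), its expectation is at most $C\kappa$. $\square$

Applying Lemma 10 once on each side of a Kronecker product gives the inductive step. A symmetric matrix needs the same rotation on both sides, which we handle by decoupling.

**Lemma 11.** *Let $H$ be a flat $M\times M$ matrix and $F$ an orthogonal $P\times P$ matrix. Let $D$ be a random $\mathcal W$-matrix and $D'$ a random $\mathcal W'$-matrix, where both families are $\kappa$-spreading. If $D$ and $D'$ are independent, or if $\mathcal W'=\mathcal W$ and $D'=D$, then*
$$\mathbb E\,\gamma_t\big(D^T(H\otimes F)D'\big)\le C\kappa^2\big(\gamma_t(H)+\eta\big).$$

*Proof.* Let $B=H\otimes F$. We first show that
$$(x,By)\le\gamma_t(H)\,\|[x]\|_*\|[y]\|_*. \tag{11}$$
Multiplying $y$ by $I\otimes F$ does not change $[y]$, so we may take $F=I$. For $1\le a\le P$ let $x^a\in\mathbb R^M$ list the $a$th entries of the blocks of $x$. Then $(x,By)=P^{-1}\sum_a(x^a,Hy^a)$. Since $4/3\le2$, Minkowski's inequality gives $P^{-1}\sum_a\|x^a\|_*^2\le\|[x]\|_*^2$. The same holds for $y$, and Cauchy–Schwarz gives (11).

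Suppose that $D$ and $D'$ are independent. Put
$$\beta'=\sup\{(x,BD'y):\|[x]\|_*\le1,\ \|y\|_*\le1\}.$$
Apply Lemma 10 to $B^T$ and $D'$ with $\mathcal Y=\{x:\|[x]\|_*\le1\}$. By (6) and (11) this set is admissible and has $\beta\le\gamma_t(H)$. Hence $\mathbb E\beta'\le C\kappa(\gamma_t(H)+\eta)$.

Next condition on $D'$. The entries of $BD'$ have modulus at most $M^{-1/2}$, and (6) shows that $\beta'=\sup_{\|y\|_*\le1}\|[BD'y]\|_\circ$. Lemma 10, applied to $BD'$ and $D$, bounds the conditional expectation of $\gamma_t(D^TBD')$ by $C\kappa(\beta'+\eta)$. This proves the independent case.

Finally let $G=D^TBD$, and let $G_0$ be its block-diagonal part. We have $\|G_0\|\le M^{-1/2}$ and $|x|_2\le N^{1/4}|x|_{4/3}\le N^{1/4}t\|x\|_*$. Therefore $\gamma_t(G_0)\le t^2\sqrt P\le\eta$.

Let $J$ be a uniformly random set of blocks, and let $\Pi_J$ be the coordinate projection onto them. Then $G-G_0=4\,\mathbb E_J\,\Pi_JG\Pi_{J^c}$. For fixed $J$, the matrix $\Pi_JG\Pi_{J^c}$ has the same law as $\Pi_JD^TBD''\Pi_{J^c}$, where $D''$ is an independent copy of $D$. Hence
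$$\mathbb E\gamma_t(G)\le\eta+4\,\mathbb E\gamma_t(D^TBD''),$$
and the independent case completes the proof. $\square$

It remains to supply spreading families. We identify an orthonormal basis with the matrix having its vectors as columns. The first part of the next lemma is the standard fourth-moment bound for unbiased bases.

**Lemma 12.** *A family of $L$ mutually unbiased bases of $\mathbb R^q$ is $(1+q/L)$-spreading. If $\mathcal U$ and $\mathcal V$ are $\kappa$-spreading families in $\mathbb R^q$, then $\{U\otimes V:U\in\mathcal U,V\in\mathcal V\}$ is $\kappa^2$-spreading.*

*Proof.* Let $\|v\|_2=1$. For each basis $W$, consider the space of traceless matrices that are diagonal in that basis. Unbiasedness makes these spaces mutually orthogonal in the Frobenius inner product. The projection of $vv^T$ onto the space of $W$ has squared norm $\|W^Tv\|_4^4-1/q$. Bessel's inequality gives $\mathbb E\|W^Tv\|_4^4\le1/q+1/L$, which is the first claim after normalization.

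For the second claim, view $v$ as a $q\times q$ array with rows $v_a$. Average first over $U$, column by column. Then use the triangle inequality in $L^2$ of the pair $(V,b)$:
$$\mathbb E|(U\otimes V)^Tv|_4^4\le\kappa\,\mathbb E\,\frac1q\sum_b\Big(\frac1q\sum_a(V^Tv_a)_b^2\Big)^2\le\kappa\Big(\frac1q\sum_a\big(\mathbb E|V^Tv_a|_4^4\big)^{1/2}\Big)^2\le\kappa^2|v|_2^4.\qquad\square$$

Theorems 4, 6 and 7 use one construction, with $\theta=1$ in Theorems 4 and 7. Let $N=4^m$, $q=4^{\lceil\sqrt m\rceil}$ and $P=q^2$. From Theorem 3 take disjoint families $\mathcal U$ and $\mathcal V$ of $q/4$ bases each, and let
$$\mathcal W=\{U\otimes V:U\in\mathcal U,\ V\in\mathcal V\}.$$
This family has at most $P$ members and is $25$-spreading by Lemma 12. Let $F$ be the symmetric orthogonal matrix given by $F(u\otimes v)=v\otimes u$. For any columns $w=u\otimes v$ and $w'=u'\otimes v'$ of members of $\mathcal W$,
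$$\langle w,Fw'\rangle=\langle u,v'\rangle\langle v,u'\rangle=\pm P^{-1/2},\qquad \langle w,Fw\rangle=\langle u,v\rangle^2=P^{-1/2}. \tag{12}$$

Let $d$ be the largest integer with $P^d\le N^{2\theta-1}$, and write $M_0=N/P^d=4^s$. Then
$$0\le d\le\sqrt m,\qquad N^{2-2\theta}\le M_0<PN^{2-2\theta}.$$
Starting from the graphical matrix $H_0=(I_4-\tfrac12\mathbf 1\mathbf 1^T)^{\otimes s}$, define
$$H_j=D_j^T(H_{j-1}\otimes F)D_j,\qquad 1\le j\le d, \tag{13}$$
where the $D_j$ are independent random $\mathcal W$-matrices. Each $H_j$ is symmetric and orthogonal. Its entries have the form $(H_{j-1})_{\nu\nu'}\langle w,Fw'\rangle$, so (12) shows that it is graphical for every outcome. Put $H=H_d$.

By (5) and $d$ applications of Lemma 11,
$$\mathbb E\gamma_t(H)\le C^d\big(M_0^{1/4}t^2+d\,tP^2\log^2(4N)\big)\le\Lambda\big(N^{(1-\theta)/2}t^2+t\big).$$
Apply Markov's inequality at the $2m+1$ values $t^4=2^i/N$, $0\le i\le2m$, and use (4) after rounding $k$ up to a power of two. With probability at least $1-\exp(-\sqrt{\log N})$,
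$$\|H_{S,T}\|\le\Lambda\,(k/N^\theta)^{1/4}\qquad\text{whenever }|S|,|T|\le k\le N^\theta. \tag{14}$$
Fix an outcome for which (14) holds.

Since $\operatorname{tr}H=\sqrt N$, the matrix $(I-H)/2$ is an orthogonal projection of rank $n=(N-\sqrt N)/2$. Choose a real $n\times N$ matrix $A$ with
$$A^TA=\frac{I-H}{1-N^{-1/2}}. \tag{15}$$
Its columns have unit norm and pairwise inner products $\pm1/(\sqrt N-1)$. This is the value in (2), so $A$ is an ETF. Moreover $A^TA-I=(N^{-1/2}I-H)/(1-N^{-1/2})$. It follows that
$$\delta_k^A\le4\max_{|S|\le k}\|H_{S,S}\|, \tag{16}$$
and that $\delta_k^A\ge\|H_{S,T}\|$ whenever $S$ and $T$ are disjoint with $|S|+|T|\le k$.

*Proof of Theorem 4.* Take $\theta=1$. The upper bound in (3) follows from (1), (14) and (16).

For the lower bound we find a large submatrix of rank one. Write an index of $H$ as $i=(i_0,a_1,\dots,a_d)$. Let $w_j(i)$ be column $a_j$ of the block of $D_j$ indexed by $(i_0,a_1,\dots,a_{j-1})$. Each $w_j(i)$ takes at most $P^2$ values. For $0\le\ell\le d$, let $\bar i$ be $i$ with its last $\ell$ coordinates removed. By (13),
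$$H_{ii'}=(H_{d-\ell})_{\bar i\,\bar i'}\prod_{j>d-\ell}\langle w_j(i),Fw_j(i')\rangle. \tag{17}$$

Let $\sigma=\min\{k/2,\sqrt{N/k}\}\ge1$, and let $\ell$ be the largest integer with $P^\ell\le\sigma$. Since $N<P^{d+1}$, we have $\ell\le d$. Let $S$ consist of the $P^\ell$ indices with one given value of $\bar i$. By the pigeonhole principle, at least $N/P^{2\ell}\ge k$ indices $i'$ share the same vectors $w_j(i')$ for all $j>d-\ell$. Let $T$ consist of $\lfloor k/2\rfloor$ of them lying outside $S$.

On $S\times T$, the first factor in (17) depends only on $i'$, and the product depends only on $i$. Thus $H_{S,T}$ has rank one, and
$$(\delta_k^A)^2\ge\|H_{S,T}\|^2=\frac{|S||T|}{N}\ge\frac{\sigma k}{3PN}\ge\frac{\phi(k)^2}{6P}.$$
Since $6P\le\Lambda$, this proves (3). $\square$

*Proof of Theorem 6.* The bound on $\delta_k^A$ follows from (14) and (16). The vector $x_0=(1,-1,0,0)^{\otimes s}$ satisfies $H_0x_0=x_0$ and has $\sqrt{M_0}$ nonzero entries. Choose $f\ne0$ with $Ff=f$, and put $x_j=D_j^T(x_{j-1}\otimes f)$. Then $x_j\neq0$ and $H_jx_j=x_j$. Since $D_j$ is block diagonal, each step multiplies the size of the support by at most $P$. So $x_d$ has at most $P^d\sqrt{M_0}=N/\sqrt{M_0}\le N^\theta$ nonzero entries, and $Ax_d=0$ by (15). $\square$

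*Proof of Theorem 7.* Take $\theta=1$ and apply (14) to $\sqrt N\,H$. $\square$

For Theorem 8 no symmetry is needed. We give each of the $R$ bases its own spreading family and take $F=I$.

*Proof of Theorem 8.* Write $n=4^m$ and $\ell=\lceil\sqrt{m\log_2R}\,\rceil$. Since $R\le\sqrt n$, we have $\log_2R\le\ell\le m$. Put $P=4^\ell$, so that $P\ge R^2\ge2R$. From Theorem 3 take disjoint families $\mathcal W^1,\dots,\mathcal W^R$, each containing $\lfloor P/(2R)\rfloor\ge P/(4R)$ bases of $\mathbb R^P$. By Lemma 12 each family is $5R$-spreading.

Let $d=\lfloor m/\ell\rfloor-1$ and $M_0=n/P^d$. Then $M_0$ is a power of four with $P\le M_0<P^2$, so $\mathbb R^{M_0}$ contains mutually unbiased bases $B_0^1,\dots,B_0^R$. Define
$$B_j^r=(B_{j-1}^r\otimes I_P)D_j^r,\qquad 1\le j\le d,$$
where $D_j^r$ is a random $\mathcal W^r$-matrix and all of these matrices are independent. For $r\ne r'$, the matrices $G_j^{rr'}=(B_j^r)^TB_j^{r'}$ satisfy
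$$G_j^{rr'}=(D_j^r)^T\big(G_{j-1}^{rr'}\otimes I_P\big)D_j^{r'}.$$
Every basis in $\mathcal W^r$ is unbiased to every basis in $\mathcal W^{r'}$, so each $G_j^{rr'}$ is flat by induction. Thus $B_d^1,\dots,B_d^R$ are mutually unbiased.

By (5), Lemma 11 and $d\le\sqrt{m/\log_2R}$,
$$\mathbb E\gamma_t(G_d^{rr'})\le(CR^2)^d\big(P^{1/2}t^2+d\,tP^2\log^2(4n)\big)\le t\exp\big(C\sqrt{\log n\,\log R}\big).$$
Let $A=[B_d^1\ \cdots\ B_d^R]$. For $k\le t^4n$, (4) gives $\delta_k^A\le2\sum_{r\ne r'}\gamma_t(G_d^{rr'})$. Apply Markov's inequality to this sum at the values $t^4=2^i/n$, $0\le i\le2m$. The resulting factor $CR^2m$ is absorbed into the exponential. $\square$

## IV. Conclusions

Exact equality in the Welch bound is compatible with restricted isometry at sparsity $n^{1-o(1)}$, even for real matrices. The frames that show this follow a quarter-power law above $k=N^{1/3}$, where Gaussian matrices follow a square-root law. Among real ETFs of the sizes considered here, every sparsity exponent from $1/2$ to $1$ occurs.

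The results have three limitations. The construction is randomized, so it gives no deterministic restricted isometries and does not decide the conjecture on the Paley ETF. It loses a factor $\exp(O(\sqrt{\log N}))$ against linear sparsity. Finally, exact equiangularity is obtained only with $N/n\to2$. We do not know whether Theorem 8 holds with ETFs in place of unbiased bases.
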